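\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{res}[thm]{Result}

\begin{document}

\title{An elementary proof of the Laplace transform based\\
linear combination of Hamiltonian simulation formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a matrix with positive semidefinite Hermitian part, and let $h$ be
the Laplace transform of an integrable function. A theorem of An, Childs, Lin,
and Ying writes $h(A)$ as an integral of Hamiltonian evolutions, using any
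normalized kernel in the Hardy space $H^1$ that is continuous up to the real
axis. Its existing proofs rely on contour integrals of matrix-valued functions
or on the Weyl calculus. We give a short, self-contained proof that uses
neither. An integration by parts establishes a scalar identity, and multiplying
out the Lie product formula carries that identity over to matrices. We also
rederive the query complexity of the associated quantum algorithm, with
modified quadrature weights that require no smoothness of the inverse Laplace
transform.
\end{abstract}

\tableofcontents

\section{Introduction}

Unitary evolution is the native operation of a quantum computer, while most
matrix functions in scientific computing are not unitary. The linear
combination of Hamiltonian simulation (LCHS) method~\cite{ALL23,ACL23} connects
the two by expressing a non-unitary matrix as a weighted integral of unitary
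ones.

Write $A\in\CC^{N\times N}$ as
\begin{equation}\label{eqn:cartesian}
A=L+iH,\qquad L=\frac{A+A^\dagger}{2},\qquad H=\frac{A-A^\dagger}{2i},
\end{equation}
and put $U(k,t)=e^{-it(kL+H)}$, which is unitary for real $k$ and $t$. For
$L\succeq0$ and suitable weights $w$, the LCHS identity reads
\begin{equation}\label{eqn:lchs}
e^{-tA}=\int_\RR w(k)\,U(k,t)\ud k,\qquad t\ge0.
\end{equation}
An, Childs, Lin, and Ying~\cite{ACLY24} integrate this identity in $t$ to
represent $h(A)$ for any function of the form
\begin{equation}\label{eqn:laplace}
h(z)=\int_0^\infty g(t)e^{-zt}\ud t,\qquad \Re z\ge0,\quad g\in L^1(\RR_+).
\end{equation}
The resulting \emph{Lap-LCHS formula} is their main
theorem~\cite[Theorem 4]{ACLY24}. Its difficulty lies in~\eqref{eqn:lchs},
which they quote from~\cite{ACL23}. Because $L$ and $H$ need not commute, the
matrices $kL+H$ generally have no common eigenbasis, so diagonalization does
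not reduce~\eqref{eqn:lchs} to its scalar case
\begin{equation}\label{eqn:scalar}
e^{-x}=\int_\RR w(k)\,e^{-ikx}\ud k,\qquad x\ge0.
\end{equation}

\subsection{Related works}

One line of work proves~\eqref{eqn:lchs} by moving $k$ into the complex plane.
An, Liu, and Lin~\cite{ALL23} treated $w(k)=1/(\pi(1+k^2))$. An, Childs, and
Lin~\cite[Theorem 5]{ACL23} allowed $w(k)=f(k)/(1-ik)$ with $f$ holomorphic and
decaying in the lower half-plane. Their key lemma uses a semicircular contour
to show that a matrix-valued principal value integral vanishes when $L\succ0$.
Low and Somma~\cite[Theorem 1]{LS25} found a more direct argument, the simplest
earlier one that we know. They observe that $U(k,t)$ is entire in $k$, is a
contraction for $\Im k\le0$, and equals $e^{-tA}$ at $k=-i$, and then apply the
residue theorem on a rectangle.

Both of these theorems assume pointwise decay of the kernel. The theorem
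of~\cite{ACLY24} instead assumes that $f$ lies in the Hardy space $H^1$ and is
continuous up to the real axis, which does not even make $f$
bounded.\footnote{Take $f(z)=\sum_{n\ge1}n\,(1+in^3(z-n))^{-2}$. The series
converges locally uniformly for $\Im z\le0$, its $n$th term has $H^1$ norm
$\pi/n^2$, and $f(m)=m+\Or(1)$ at positive integers $m$. Adding a multiple of
$(1+iz)^{-2}$ gives any desired normalization.} Apel and
Berntson~\cite[Theorem 4]{AB26} carry out the residue argument under Hardy
space hypotheses, and their theorem covers all of these kernels.

A second line of work starts from~\eqref{eqn:scalar}. Huang and
An~\cite[Theorem 9]{HA25} show that it implies~\eqref{eqn:lchs} under a
regularity assumption, which is removed in~\cite[Lemma 28]{AB26}. Both proofs
continue the weight into the lower half-plane and return to a contour argument.
Ni and Ying~\cite{NY26} pass from scalar to matrix Fourier representations for
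general analytic functions by means of the Weyl calculus. Their argument uses a
matrix-valued distribution and Anderson's theorem on its support~\cite{And69}.
Further representations of $h(A)$ through Hermitian matrices are given
in~\cite{WLCL26}.

This leads to the question addressed here:
\begin{quote}
\textit{Can the Lap-LCHS formula be proved, for its whole class of kernels,
without contour integration and without the Weyl calculus?}
\end{quote}

\subsection{Contribution and main idea}

We give such a proof, with the hypotheses and conclusion
of~\cite[Theorem 4]{ACLY24} unchanged.

\begin{res}[Informal version of Theorem~\ref{thm:main}]\label{res:main}
Suppose that $L\succeq0$ and that $h$ is given by~\eqref{eqn:laplace}. Let $f$
be an $H^1$ function on the lower half-plane, continuous up to the real axis,
with $\int_\RR f(k)/(1-ik)\ud k=1$. Then
\[
h(A)=\int_0^\infty\!\!\int_\RR\frac{f(k)g(t)}{1-ik}\,e^{-it(kL+H)}\ud k\ud t.
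\]
\end{res}

The idea is to read~\eqref{eqn:scalar} as a substitution rule. In any finite
sum of exponentials $e^{-ikx}$ with $x\ge0$, integration against $w$ replaces
$ik$ by $1$. The rule is linear, so the coefficients of the sum may be
matrices. Since $L\succeq0$, a Lie product approximating $U(k,t)$ is a sum of
exactly this kind. Hence, for every $n$,
\[
\int_\RR w(k)\bigl(e^{-iktL/n}e^{-itH/n}\bigr)^n\ud k
=\bigl(e^{-tL/n}e^{-itH/n}\bigr)^n ,
\]
and $n\to\infty$ gives~\eqref{eqn:lchs}. No two matrices are ever interchanged,
so it does not matter whether $L$ and $H$ commute. The scalar
identity~\eqref{eqn:scalar} follows from the definition of $H^1$ by one
integration by parts.

The tools are classical. Katsnelson~\cite{Kat16} uses Lie products to represent
$e^{sX+Y}$, for Hermitian $X$, as the Laplace transform of a matrix measure on
the convex hull of the spectrum of $X$. Our expansion is the same in substance,
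but we integrate before taking the limit and so never have to construct that
measure. Product formulas also appear in early work on the Weyl
calculus~\cite{Tay68}. That the Fourier transform of an $H^1$ function vanishes
on a half-line is a textbook fact of Paley--Wiener
type~\cite[Chapter 11]{Dur70}, which we reprove by a cutoff argument. The
differential relation leading from this fact to~\eqref{eqn:scalar} appears
in~\cite{HA25}, and the view of LCHS as evaluation at $k=-i$ is that
of~\cite{LS25}. Our contribution is the proof assembled from these pieces,
which to our knowledge has not appeared before.

The cost of the algorithm can also be derived briefly. The quadrature analysis
in~\cite[Lemma 5]{ACLY24} differentiates the whole integrand and needs bounds
on $f$, $f'$, $g$, $tg$, and $g'$. We take the weights to be integrals over
grid cells, so that only $U$ has to be approximated.

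\begin{res}[Informal version of Corollary~\ref{cor:state}]\label{res:cost}
Under the assumptions of Result~\ref{res:main}, let
$\alpha=\norm{f}_{L^1}\norm{g}_{L^1}$, and suppose that
$\nu=\norm{h(A)\ket{\psi}}>0$ is known up to a constant factor. Given oracles
for the quadrature nodes and cell weights, the state $h(A)\ket{\psi}/\nu$ can be
prepared to error $\epsilon\in(0,1)$ with $\Or(\alpha/\nu)$ queries to a
preparation of $\ket{\psi}$ and
$\Or\bigl(\frac{\alpha}{\nu}(\alpha_AKT+\log\frac{2\alpha}{\nu\epsilon})\bigr)$
queries to a block encoding of $A/\alpha_A$. Here $K\ge1$ and $T$ are cutoffs
determined by the tails of $f$ and $g$.
\end{res}

\subsection{Discussion}

Table~\ref{tab:comparison} shows the sense in which the proof is simpler.
Compared with the residue argument, it needs no analyticity of $U$, no bound on
$U$ at non-real $k$, no contour whose edges must be estimated, and no theorem
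about Hardy spaces. The matrix step uses no complex analysis. Each hypothesis
also has a single role: the assumptions on $f$ give~\eqref{eqn:scalar}, and
$L\succeq0$ makes the exponents nonnegative.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.19\textwidth}|p{0.35\textwidth}|p{0.34\textwidth}}
\hline\hline
\textbf{Proof} & \textbf{Matrix step} & \textbf{Kernel step}\\\hline
This work & Multiply out a Lie product & Integration by parts\\\hline
Semicircle \cite{ACL23} & Estimates at complex $k$ for $L\succ0$, a
differential equation, and a limit to $L\succeq0$ & Cauchy's theorem and
principal values, assuming decay\\\hline
Residue \cite{LS25,AB26} & Analyticity and contractivity of $U$ in the lower
half-plane & Residue theorem and edge estimates, with Hardy space theory
in~\cite{AB26}\\\hline
Weyl calculus \cite{NY26} & Support theorem for a matrix-valued distribution,
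mollification, and dilation & Scalar representation taken as input\\
\hline\hline
\end{tabular}
\caption{Ingredients of the proofs of the LCHS identity~\eqref{eqn:lchs}.}
\label{tab:comparison}
\end{table}

The comparison is between arguments written out in full. The residue proof also
becomes very short if Cauchy's formula for $H^1$ is quoted, just as most of our
Lemma~\ref{lem:scalar} disappears if the Paley--Wiener property is quoted. The
works in the table also prove more than is needed here, including results for
time-dependent matrices and, in~\cite{LS25,AB26,NY26}, for weights that
satisfy~\eqref{eqn:scalar} only approximately. We do not address those
extensions, and we claim no improvement in query complexity.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the definitions. The proof of the main theorem
occupies Section~\ref{sec:formulation}, and the remainder of
Section~\ref{sec:main} treats the algorithm. Section~\ref{sec:applications}
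gives two examples.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
$\norm{\cdot}_1$ for $L^1$ and $\ell^1$ norms.

\subsection{Hardy functions}

Let $\CC_-=\{z:\Im z<0\}$. A holomorphic function $f$ on $\CC_-$ belongs to
$H^1(\CC_-)$ if there is a constant $M$ such that
\begin{equation}\label{eqn:hardy}
\int_\RR|f(k-iy)|\ud k\le M\qquad\text{for all }y>0.
\end{equation}
When $f$ is continuous on $\overline{\CC_-}$, Fatou's lemma
extends~\eqref{eqn:hardy} to $y=0$, so $f\in L^1(\RR)$.

\subsection{Matrix functions and the Lie product formula}

We define $h(A)$ through the Jordan form~\cite[Definition 1.2]{Hig08}. On a
block $\lambda I+Z$ of size $d$, with $Z$ nilpotent,
\begin{equation}\label{eqn:jordan}
h(\lambda I+Z)=\sum_{m=0}^{d-1}\frac{h^{(m)}(\lambda)}{m!}Z^m.
\end{equation}
For diagonalizable $A=VDV^{-1}$ this is $Vh(D)V^{-1}$, as in~\cite{ACLY24}.

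The Lie product formula states that, for square matrices $X$ and $Y$,
\begin{equation}\label{eqn:lie}
\lim_{n\to\infty}\bigl(e^{X/n}e^{Y/n}\bigr)^n=e^{X+Y}.
\end{equation}
Indeed, $e^{X/n}e^{Y/n}$ and $e^{(X+Y)/n}$ differ by $\Or(n^{-2})$ and both
have norm at most $e^{(\norm{X}+\norm{Y})/n}$. By telescoping, their $n$th
powers differ by $\Or(n^{-1})$.

\section{Lap-LCHS from the Lie product formula}\label{sec:main}

\subsection{Formulation and proof}\label{sec:formulation}

\begin{thm}[{\cite[Theorem 4]{ACLY24}}]\label{thm:main}
Assume that
\begin{enumerate}
\item $f\in H^1(\CC_-)$ and $f$ is continuous on $\overline{\CC_-}$,
\item the weight $w(k)=f(k)/(1-ik)$ satisfies $\int_\RR w(k)\ud k=1$, and
\item $g\in L^1(\RR_+)$, with Laplace transform $h$.
\end{enumerate}
Then for every $A=L+iH$ as in~\eqref{eqn:cartesian} with $L\succeq0$,
\begin{equation}\label{eqn:main}
h(A)=\int_0^\infty\!\!\int_\RR\frac{f(k)g(t)}{1-ik}\,e^{-it(kL+H)}\ud k\ud t.
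\end{equation}
\end{thm}

The proof consists of a scalar lemma and a matrix lemma.

\begin{lem}\label{lem:scalar}
Under assumptions 1 and 2, the weight $w$ satisfies~\eqref{eqn:scalar}.
\end{lem}

\begin{proof}
Fix $x>0$ and $R>0$. Let $F(z)=f(z)e^{-ixz}$ and $\chi(k)=\max\{0,1-|k|/R\}$,
and set
\[
J(y)=\int_{-R}^{R}\chi(k)F(k-iy)\ud k,\qquad y\ge0.
\]
The function $J$ is continuous. It tends to $0$ as $y\to\infty$,
because~\eqref{eqn:hardy} gives $\int_\RR|F(k-iy)|\ud k\le Me^{-xy}$. For $y>0$
we have $\partial_yF(k-iy)=-i\,\partial_kF(k-iy)$, so integration by parts
yields
\[
|J'(y)|=\Bigl|\int_{-R}^{R}\chi'(k)F(k-iy)\ud k\Bigr|\le\frac{M}{R}e^{-xy}.
\]
Thus $|J(0)|\le\int_0^\infty|J'(y)|\ud y\le M/(xR)$. Since $f\in L^1(\RR)$,
letting $R\to\infty$ gives $\int_\RR f(k)e^{-ikx}\ud k=0$.

Integrability of $f$ also allows us to differentiate under the integral sign:
\[
\frac{\mathrm{d}}{\mathrm{d}x}\int_\RR w(k)e^{(1-ik)x}\ud k
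=e^{x}\int_\RR f(k)e^{-ikx}\ud k=0,\qquad x>0.
\]
The integral on the left is continuous in $x$ and equals $1$ at $x=0$. It
therefore equals $1$ for all $x\ge0$, which is~\eqref{eqn:scalar}.
\end{proof}

\begin{lem}\label{lem:matrix}
If $w\in L^1(\RR)$ satisfies~\eqref{eqn:scalar} and $L\succeq0$,
then~\eqref{eqn:lchs} holds.
\end{lem}

\begin{proof}
Fix $t\ge0$ and $n\ge1$. The spectral decomposition $L=\sum_j\lambda_jP_j$ has
all $\lambda_j\ge0$ and gives $e^{-stL/n}=\sum_je^{-st\lambda_j/n}P_j$ for
$s\in\CC$. Multiplying out, we obtain a finite sum
\[
\bigl(e^{-stL/n}e^{-itH/n}\bigr)^n=\sum_re^{-sx_r}C_r ,
\]
where the matrices $C_r$ do not depend on $s$, and each $x_r$ has the form
$t(\lambda_{j_1}+\dots+\lambda_{j_n})/n\ge0$. Use this expansion at $s=ik$,
apply~\eqref{eqn:scalar} to each term, and use the expansion again at $s=1$:
\[
\int_\RR w(k)\bigl(e^{-iktL/n}e^{-itH/n}\bigr)^n\ud k
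=\sum_re^{-x_r}C_r
=\bigl(e^{-tL/n}e^{-itH/n}\bigr)^n .
\]
As $n\to\infty$, the right side tends to $e^{-tA}$ by~\eqref{eqn:lie}. The
product on the left is unitary and tends to $U(k,t)$ for each $k$, so dominated
convergence gives~\eqref{eqn:lchs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integrand of~\eqref{eqn:main} has norm $|w(k)||g(t)|$, so the integral
converges absolutely. By the two lemmas it equals
$\int_0^\infty g(t)e^{-tA}\ud t$. For diagonalizable $A$, this is $h(A)$
by~\eqref{eqn:laplace}.

For general $A$, consider a Jordan block, on which
$e^{-t(\lambda I+Z)}=e^{-\lambda t}\sum_{m<d}(-t)^mZ^m/m!$. Since
\eqref{eqn:lchs} gives $\norm{e^{-tA}}\le\norm{w}_1$ for all $t\ge0$, either
$\Re\lambda>0$, or $\Re\lambda=0$ and $d=1$. In both cases
$\int_0^\infty g(t)(-t)^me^{-\lambda t}\ud t=h^{(m)}(\lambda)$ for all $m<d$.
So~\eqref{eqn:jordan} is well defined and equals the integral of
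$g(t)e^{-t(\lambda I+Z)}$.
\end{proof}

\subsection{Discretization of the integral}\label{sec:quadrature}

Choose $K\ge1$, $T>0$, and positive integers $M_k,M_t$. Put $\Delta_k=2K/M_k$
and $\Delta_t=T/M_t$. For $0\le j<M_k$ and $0\le l<M_t$, define the nodes
$k_j=-K+j\Delta_k$ and $t_l=l\Delta_t$, and the weights
\[
c_j=\int_{k_j}^{k_j+\Delta_k}w(k)\ud k,\qquad
\hat c_l=\int_{t_l}^{t_l+\Delta_t}g(t)\ud t .
\]
Since $|w|\le|f|$ on $\RR$, we have
$\norm{c}_1\norm{\hat c}_1\le\alpha:=\norm{f}_1\norm{g}_1$. We will use the
identity
\begin{equation}\label{eqn:pencil}
kL+H=\tfrac12\bigl((k-i)A+(k+i)A^\dagger\bigr),
\end{equation}
which was applied to LCHS block encodings in~\cite{PJKW25}. It shows that
$\norm{kL+H}\le|1-ik|\norm{A}$ for real $k$.

\begin{lem}\label{lem:quadrature}
Under the assumptions of Theorem~\ref{thm:main}, the sum
$Q=\sum_{j,l}c_j\hat c_l\,U(k_j,t_l)$ satisfies
\begin{align*}
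\norm{h(A)-Q}\le{}&\norm{f}_1\int_T^\infty|g(t)|\ud t
+\norm{g}_1\int_{|k|>K}|f(k)|\ud k\\
&+\norm{A}\int_{-K}^K|f(k)|\ud k\int_0^T(\Delta_t+t\Delta_k)|g(t)|\ud t .
\end{align*}
\end{lem}

\begin{proof}
We obtain $Q$ from~\eqref{eqn:main} by replacing $U(k,t)$ with $U(k_j,t_l)$ on
each grid cell, and with $0$ outside $[-K,K]\times[0,T]$. The outside
contributes at most the first two terms. For Hermitian $X$ and $Y$,
differentiating $e^{-isX}e^{-i(1-s)Y}$ in $s$ shows that
$\norm{e^{-iX}-e^{-iY}}\le\norm{X-Y}$. On a cell, this gives
\begin{align*}
\norm{U(k,t)-U(k_j,t_l)}
&\le\norm{(t-t_l)(kL+H)+t_l(k-k_j)L}\\
&\le|1-ik|\,\norm{A}\,(\Delta_t+t\Delta_k).
\end{align*}
Multiplying by $|w(k)||g(t)|$ and integrating gives the third term.
\end{proof}

The third term is at most
$2KT\norm{A}\norm{f}_\infty(\Delta_t\norm{g}_\infty+\Delta_k\norm{tg}_\infty)$,
which does not exceed the quadrature bound in~\cite[Lemma 5]{ACLY24}. Whenever
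the grid sizes prescribed there are finite, they therefore suffice for our
weights as well.

\subsection{Oracles}\label{sec:oracles}

We follow the access model of~\cite{ACLY24}, with the weights of
Section~\ref{sec:quadrature}. A unitary $W$ is an $(a,\epsilon)$-block encoding
of $X$ if $\norm{X-a(\bra{0}\otimes I)W(\ket{0}\otimes I)}\le\epsilon$. We are
given an $(\alpha_A,0)$-block encoding $O_A$ of $A$, and a unitary $O_\psi$ that
prepares $\ket{\psi}$. We are also given \emph{quadrature unitaries}, which
compute the nodes $k_j,t_l$ and prepare the product state
\[
\ket{b}=\frac{1}{\sqrt a}\sum_{j,l}\sqrt{c_j}\sqrt{\hat c_l}\,\ket{j,l},
\qquad a=\norm{c}_1\norm{\hat c}_1,
\]
and its entrywise complex conjugate $\ket{\bar b}$. (If $a=0$, then $Q=0$ and
there is nothing to implement.) Inverse and controlled calls count as queries,
and single-qubit rotations are treated as exact.

\subsection{Algorithm and complexity analysis}

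We use the following standard result on Hamiltonian
simulation~\cite[Corollary 60]{GSLW19}. Let $\tau>0$ and $0<\delta<1/2$. From
$\Or(\tau+\log(1/\delta))$ queries to a $(1,0)$-block encoding of a Hermitian
matrix $G$, one can build a $(1,\delta)$-block encoding of $e^{-i\tau G}$. The
next two statements recover the query bounds
of~\cite[Theorem 6 and Corollary 7]{ACLY24}, by the same linear combination of
unitaries~\cite{CW12} as is used there.

\begin{thm}\label{thm:block}
Assume the hypotheses of Theorem~\ref{thm:main} and the oracles of
Section~\ref{sec:oracles}, and let $0<\epsilon\le\alpha/2$. Choose $K\ge1$, $T$,
$M_k$, and $M_t$ so that
\begin{gather*}
\norm{f}_1\int_T^\infty|g(t)|\ud t\le\frac\epsilon4,\qquad
\norm{g}_1\int_{|k|>K}|f(k)|\ud k\le\frac\epsilon4,\\
M_k\ge\frac{16\,\alpha\,\alpha_AKT}{\epsilon},\qquad
M_t\ge\frac{8\,\alpha\,\alpha_AT}{\epsilon}.
\end{gather*}
Then an $(a,\epsilon)$-block encoding of $h(A)$ with $a\le\alpha$ can be built
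from $\Or(\alpha_AKT+\log(\alpha/\epsilon))$ queries to $O_A$ and $\Or(1)$
preparations of $\ket{b}$ and $\ket{\bar b}$ and computations of the nodes.
\end{thm}

\begin{proof}
Lemma~\ref{lem:quadrature} gives $\norm{h(A)-Q}\le3\epsilon/4$. Define
\[
D=\sum_{j,l}\frac{t_l(k_j-i)}{T(K+1)}\ket{j,l}\bra{j,l},\qquad
G=\frac{D\otimes A+D^\dagger\otimes A^\dagger}{2\alpha_A},\qquad
\tau=\alpha_A(K+1)T .
\]
The matrix $D$ is a diagonal contraction, so a single-qubit rotation controlled
on the nodes block encodes it. An equal-weight combination of two unitaries
then gives a $(1,0)$-block encoding of $G$ with two queries to $O_A$.
By~\eqref{eqn:pencil},
\[
e^{-i\tau G}=\sum_{j,l}\ket{j,l}\bra{j,l}\otimes U(k_j,t_l),
\qquad\text{so}\qquad
Q=a\,(\bra{\bar b}\otimes I)\,e^{-i\tau G}\,(\ket{b}\otimes I).
\]
The algorithm prepares $\ket{b}$, simulates $e^{-i\tau G}$ to error
$\delta=\epsilon/(4\alpha)$, and inverts the preparation of $\ket{\bar b}$. The
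simulation adds at most $a\delta\le\epsilon/4$ to the error. It uses the nodes
only as controls, so they are computed once beforehand and erased once
afterwards.
\end{proof}

\begin{cor}\label{cor:state}
Assume the hypotheses of Theorem~\ref{thm:main} and the oracles of
Section~\ref{sec:oracles}. Let $0<\epsilon<1$, and suppose that
$\nu=\norm{h(A)\ket{\psi}}>0$ is known up to a constant factor. Choose the grid
as in Theorem~\ref{thm:block} for an accuracy $\epsilon'=\Theta(\nu\epsilon)$
with $\epsilon'\le\nu\epsilon/2$. Then $h(A)\ket{\psi}/\nu$ can be prepared to
error $\epsilon$, with constant success probability and a success flag, using
\[
\Or\Bigl(\frac\alpha\nu\Bigl(\alpha_AKT+\log\frac{2\alpha}{\nu\epsilon}\Bigr)\Bigr)
\]
queries to $O_A$, and $\Or(\alpha/\nu)$ queries to $O_\psi$ and the quadrature
unitaries.
\end{cor}

\begin{proof}
Equation~\eqref{eqn:main} gives $\nu\le\alpha$, so Theorem~\ref{thm:block}
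applies with accuracy $\epsilon'$. Apply its block encoding to
$\ket{0}\ket{\psi}$. The branch in which the ancillas are $0$ has amplitude at
least $(\nu-\epsilon')/\alpha\ge\nu/(2\alpha)$. After normalization, it lies
within $2\epsilon'/\nu\le\epsilon$ of the target state. Amplitude
amplification~\cite{BHMT02} reaches constant success probability in
$\Or(\alpha/\nu)$ rounds.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Weights specified on the real axis}

Apart from Lemma~\ref{lem:scalar}, the proof of Theorem~\ref{thm:main} uses
only that $w$ is integrable and satisfies~\eqref{eqn:scalar}. Thus
\eqref{eqn:lchs} and~\eqref{eqn:main} hold for every such weight whenever
$L\succeq0$ and $g\in L^1(\RR_+)$. For time-independent $A$, this recovers the
Fourier criterion of~\cite{HA25,AB26} without continuing $w$ off the real axis.
For example, the Cauchy density $1/(\pi(1+k^2))$ has Fourier transform
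$e^{-|x|}$. The time-independent identity of~\cite{ALL23} therefore follows
from Lemma~\ref{lem:matrix} alone, although its kernel $f(z)=1/(\pi(1+iz))$ is
not in $H^1(\CC_-)$.

\subsection{Fractional power of matrix inverse}

For $\eta,p>0$, the function $h(z)=(\eta+z)^{-p}$ studied
in~\cite[Section 4.2]{ACLY24} is the Laplace transform of
$g(t)=t^{p-1}e^{-\eta t}/\Gamma(p)$. When $p<1$, this $g$ is unbounded at the
node $t_0=0$, so a quadrature rule that samples $g$ at the nodes is undefined.
The cell weights $\hat c_l$ are finite for every $p>0$. As computed
in~\cite{ACLY24}, $\norm{g}_1=\eta^{-p}$ and
\[
\int_T^\infty g(t)\ud t
\le e^{-\eta T/2}\int_0^\infty g(t)e^{\eta t/2}\ud t
=(2/\eta)^pe^{-\eta T/2}.
\]
For $L\succeq0$ and $f$ as in Theorem~\ref{thm:main},
Theorem~\ref{thm:block} therefore applies to $(\eta I+A)^{-p}$ for all $p>0$,
with $\alpha=\norm{f}_1\eta^{-p}$ and
$T=(2/\eta)\log(2^{p+2}\alpha/\epsilon)$.

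\end{document}
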